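# The Memory Needed to Infer Descriptive Regular Expressions with Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many XML schema learners compress the sample into a small graph and convert the graph into a regular expression. We study how far this approach extends to interleaving when the output must be descriptive, that is, inclusion-minimal. Let $n$ be the alphabet size. For chain regular expressions with interleaving (*ICHAREs*), with repetition operators on both symbols and interleaved strings, $\Theta(n^3)$ bits are necessary and sufficient in one pass. The upper bound is attained in polynomial time. If an interleaving factor may itself be iterated, the worst-case memory jumps to between $(n-1)!$ and $n!\,2^{O(n)}$ bits for deterministic one-pass learners, and randomization saves at most a constant factor in the lower bound. The same holds for the class of all single occurrence expressions with interleaving. For that class, $2^{\Theta(n\log n)}$ bits are needed with any constant number of passes. All lower bounds are unconditional and use strings of length at most $2n$.

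**Keywords:** XML · Regular expression · Interleaving · Language learning · Lower bounds

## 1 Introduction

When a collection of XML documents has no usable schema, one can try to infer it from the documents. The central step is to learn a regular expression for each element from the observed sequences of its children. There may be millions of these sequences over a few dozen element names, so it is desirable to keep a summary whose size depends only on the number $n$ of names.

Regular languages cannot all be identified from positive data [10]. *Descriptive generalization* [8] instead asks for an expression from a fixed class whose language is inclusion-minimal among those containing the sample. For single occurrence regular expressions (SOREs) and chain regular expressions (CHAREs), Bex et al. [2] summarize the sample by its single occurrence automaton (SOA), which takes $O(n^2)$ bits. Freydenberger and Kötzing [7] showed that descriptive expressions of both classes can be computed from this summary.

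Several classes support unordered content. Ciucanu and Staworko [5] learn multiplicity expressions, and Peng and Chen [15] learn interleavings of strings. Zhang, Li, Cui, Dong and Chen [17] introduced *ICHAREs*, a subclass of the single occurrence expressions with interleaving (*ISOREs*). Their algorithm *GenICHARE* uses the SOA, the pairwise orders of symbols, and their multiplicities. This is again $O(n^2)$ bits. Li et al. [14] applied the approach to all ISOREs, under the name SOIREs, but Wang and Zhang [16] observed that their algorithm never returns expressions such as $(a\&b)^+$.

Theorem 1 of [17] states that *GenICHARE* is descriptive. This needs correction. On the sample $\{c,abc,acb,cab\}$ it returns $a^?b^?\&c$, whereas the ICHARE $(ab)^?\&c$ defines exactly the sample. We ask what a correct learner has to remember, and how much the class can be enlarged before small summaries cease to exist. Our contributions are as follows.

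1. We give a polynomial-time, one-pass learner of descriptive ICHAREs with $O(n^3)$ bits of memory, and prove that $\Omega(n^3)$ bits are necessary (Theorems 1 and 2). Here operators are allowed on both symbols and strings (Definition 3). Thus no repair of *GenICHARE* can rely on the same statistics.
2. We allow the operator $+$ on an interleaving factor, as it is already allowed on a disjunctive factor. Then one-pass learners need $\Omega((n-1)!)$ bits, and so do those for every larger class of ISOREs. For all ISOREs, $n!\,2^{O(n)}$ bits suffice (Theorem 3).
3. For large $n$ and $p+1\le\log n/(5\log\log n)$, randomized $p$-pass learners of descriptive ISOREs need $n^{n/(5(p+1)^3)}$ bits (Theorem 4).

The learner may return any descriptive expression, so the proofs have to control all of them. We know of no earlier memory lower bounds for these classes. Recent work on learning with bounded memory [6,12] addresses a different task, language generation in the limit.

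Section 2 fixes notation, Sect. 3 presents the algorithm, Sect. 4 proves the lower bounds, and Sect. 5 concludes.

## 2 Preliminaries

Throughout, $\Sigma$ has $n$ symbols and logarithms have base 2. The projection $\pi_\Delta(w)$, called *PSubstring* in [17], deletes from $w$ the symbols outside $\Delta$.

**Definition 1 (ISORE).** An *ISORE* is built from $\varepsilon$ and symbols of $\Sigma$ by union, concatenation, interleaving $\&$ and the operators $?,+,*$, using each symbol at most once. Its symbol set is $sym(E)$. A string over $sym(E_1\&E_2)$ is accepted by $E_1\&E_2$ iff its projection on $sym(E_i)$ lies in $L(E_i)$ for $i=1,2$. An expression is *nullable* if it accepts $\varepsilon$.

We assume that $\varepsilon$ is never a proper subexpression, since it can be eliminated. The operators $1,?,+,*$ are ordered by inclusion of the sets of counts they allow.

**Definition 2 (SOA).** The graph $SOA(S)$ has an edge $yz$ whenever $yz$ is a substring of $src\cdot w\cdot snk$ for some $w\in S$.

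If $E$ is an ISORE without $\&$, then $w\in L(E)$ iff all edges of $SOA(\{w\})$ are edges of $SOA(L(E))$ [2].

**Definition 3 (ICHARE).** A *block* is an expression $(x_1^{c_1}\cdots x_r^{c_r})^c$ with $x_i\in\Sigma$ and $c_i,c\in\{1,?,+,*\}$. Its *body* is $x_1^{c_1}\cdots x_r^{c_r}$, and $x_i$ is *mandatory* if $c_i\in\{1,+\}$. An *ICHARE* is an ISORE that is a concatenation of factors of two kinds:

1. *disjunctive factors* $(b_1|\cdots|b_r)^c$, where each $b_i$ is $a$ or $a^+$ for a symbol $a$;
2. *interleaving factors* $R_1\&\cdots\&R_t$ with $t\ge1$ blocks, possibly under the operator $?$.

A block or disjunctive factor is *iterated* if $c\in\{+,*\}$. The class $ICHARE^+$ also allows $+$ on interleaving factors.

The definition in [17] places operators on the interleaved strings, which may be empty. Its examples and algorithm also place them on single symbols, and place $?$ on whole factors. Definition 3 admits all these uses.

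**Definition 4 (Learner).** An expression $\alpha$ of a class $\mathcal D$ is *descriptive* for $S$ if $S\subseteq L(\alpha)$ and no $\beta\in\mathcal D$ satisfies $S\subseteq L(\beta)\subsetneq L(\alpha)$. A *$p$-pass learner* for $\mathcal D$ knows $\Sigma$. It reads an arbitrary list of the strings of a finite sample $S\not\subseteq\{\varepsilon\}$ from left to right $p$ times, and outputs a descriptive expression. A randomized learner must succeed with probability at least $2/3$ on each input. Memory is measured in bits, in the worst case.

## 3 Inference Algorithm Tri2Ichare

The algorithm records the SOAs of all projections on at most three symbols. It then merges blocks greedily inside each strongly connected component of $SOA(S)$. Describing expressions by constraints is in the spirit of [9], and the merging resembles the clique partition in [5].

### 3.1 The Summary

The *features* of a string $w$ are:

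- the triples $(\Delta,y,z)$ such that $\Delta=\Sigma$ or $|\Delta|\le3$, and $yz$ is an edge of $SOA(\{\pi_\Delta(w)\})$;
- the pairs $(a,m)$ such that $a$ occurs in $w$ and $m$ does not.

Let $\Phi(S)$ be the set of features of the strings of $S$.

**Lemma 1.** *For each ICHARE $\alpha$ one can list, in polynomial time, a set of forbidden features such that $\alpha$ accepts exactly the strings with no forbidden feature.*

*Proof.* Place $src$ before all factors and $snk$ after them. Forbid the following.

1. $(\Sigma,y,z)$, if $y$ or $z$ is a symbol absent from $\alpha$, or $z$ is in an earlier factor than $y$, or a non-nullable factor lies strictly between them.
2. $(\Sigma,y,z)$ with $y,z$ in one non-iterated disjunctive factor, unless $y=z$ and $y^+$ is an alternative.
3. $(\Delta,y,z)$ with $yz\ne src\,snk$, if $\Delta$ consists of at most three symbols of one block $R$ and $yz$ is not an edge of $SOA(L(R'))$. Here $R'$ is $R$ with the symbols outside $\Delta$ deleted.
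4. $(a,m)$, if $m$ is mandatory in a non-nullable block and $a$ is in the same factor.

Accepted strings have none of these features. Conversely, suppose that $w$ has none. By item 1, $w$ splits into consecutive parts, one for each factor, and only nullable factors have empty parts. By item 2, the disjunctive factors accept their parts.

Take a nonempty part belonging to an interleaving factor, and let $v$ be its projection on a block $R=(x_1^{c_1}\cdots x_r^{c_r})^c$. If $v=\varepsilon$, then $R$ is nullable by item 4. Suppose that $v\neq\varepsilon$ and $v\notin L(R)$. Put $x_0=src$ and $x_{r+1}=snk$. Then $v$ has an edge $x_ix_j\ne src\,snk$ that is missing from $SOA(L(R))$. Such a pair is an edge of $SOA(L(R))$ exactly when

- $i<j$ and no mandatory symbol lies strictly between $x_i$ and $x_j$; or
- $i=j$ and $c_i\in\{+,*\}$; or
- $j\le i$, the block is iterated, and no mandatory symbol lies after $x_i$ or before $x_j$.

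Hence the edge stays missing when we retain only $x_i$, $x_j$ and at most one suitable mandatory symbol. This gives a feature of item 3, a contradiction. ∎

So $\Phi(S)$ suffices to test $S\subseteq L(\alpha)$. The tests on projections used below are special cases. For a block, interleave it with $a^*$ for every other symbol $a$. For a factor on consecutive components of $SOA(S)$, surround it by the starred disjunctions of the earlier and of the later symbols.

### 3.2 Minimal Blocks

A block is *rigid* if it is not iterated or has a mandatory symbol. A non-rigid block on $\Delta$ defines $\Delta^*$, so it can be replaced by an interleaving of the rigid blocks $(a^*)^1$. A rigid block accepts exactly one permutation of its symbols, namely the one in which it lists them.

A block with symbol set $\Delta$ *fits* if it accepts all nonempty strings of $\pi_\Delta(S)$. The set $\Delta$ is *feasible* if some rigid block on $\Delta$ fits.

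**Lemma 2.** *From $\Phi(S)$ one can decide in polynomial time whether $\Delta$ is feasible. If it is, one can compute a fitting rigid block $R_\Delta$ with outer operator $1$ or $+$ and the following property. Every fitting rigid block $C$ on $\Delta$ with $L(C)\subseteq L(R_\Delta)\cup\{\varepsilon\}$ satisfies $L(R_\Delta)\subseteq L(C)$.*

*Proof.* **Finding an order.** For distinct $a,b\in\Delta$, draw $a\to b$ if $(\{a,b\},a,b)\in\Phi(S)$. A non-iterated block fits iff this graph is acyclic. In that case a topological order gives a fitting block $R_0=x_1^*\cdots x_r^*$.

Otherwise, try each $m\in\Delta$ as a mandatory symbol. On $(\Delta\setminus\{m\})\cup\{\bot\}$, draw

- $a\to b$ if $a\ne b$ and $(\{a,b,m\},a,b)\in\Phi(S)$;
- $\bot\to a$ if $(\{a,m\},src,a)\in\Phi(S)$;
- $a\to\bot$ if $(\{a,m\},a,snk)\in\Phi(S)$.

If a fitting block lists its symbols as $u\,m\,v$ with $m$ mandatory, then $v\bot u$ is a topological order. Conversely, let $v\bot u$ be a topological order. Every nonempty string of $\pi_\Delta(S)$ contains $m$, since otherwise there is a cycle $\bot\to a\to\bot$. Its substrings without $m$ are sorted according to $vu$. Only symbols of $u$ precede its first $m$, and only symbols of $v$ follow its last $m$. So $R_0=(x_1^*\cdots m^+\cdots x_r^*)^+$, in the order $u\,m\,v$, fits.

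**Finding the operators.** Cut the nonempty strings of $\pi_\Delta(S)$ at every *descent* $x_ix_j$ with $i>j$, and call the results *pieces*. If an iterated block has only one mandatory symbol, we may give that symbol the operator $+$ without changing the language. With this convention:

(†) The body of every fitting rigid block in the order $x_1,\dots,x_r$ accepts all pieces.

Indeed, no descent lies inside an iteration. A boundary between iterations is a descent unless both adjacent symbols equal the only mandatory symbol, and then the two iterations can be merged.

Let $c_i$ be the least operator that allows the number of occurrences of $x_i$ in every piece. Let $R_\Delta$ have these operators and the outer operator of $R_0$. It fits, and it is rigid by (†) for $R_0$.

To compute it, lower the inner operators of $R_0$ one at a time as far as the block still fits, treating $m$ last. By (†) this finds every $c_i$, except possibly the operator of a sole mandatory symbol $m$, which does not affect the language.

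Finally, let $C$ be as in the statement. The permutation accepted by $C$ is accepted by $R_\Delta$, so their orders agree. By (†), the inner operators of $C$ are at least the $c_i$. If $R_\Delta$ is iterated, then no non-iterated block fits, so $C$ is iterated too. Hence $L(R_\Delta)\subseteq L(C)$. ∎

### 3.3 The Algorithm

**Algorithm 1. Tri2Ichare**

**Input:** a sample $S$. **Output:** an ICHARE.

1. Compute $\Phi(S)$. Sort the strongly connected components of $SOA(S)$ topologically, omitting $src$ and $snk$. Each component with at least two symbols is a *segment*. So is each maximal run of one-symbol components.
2. For each component $\Gamma$ with $|\Gamma|\ge2$:
   - Partition $\Gamma$ into singletons. While two parts have a feasible union, merge them. Let $\Delta_1,\dots,\Delta_t$ be the final parts.
   - Put $g=(R_{\Delta_1}^?\&\cdots\&R_{\Delta_t}^?)^?$. Delete each displayed $?$, the outer one last, if $g$ still accepts $\pi_\Gamma(S)$ afterwards.
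   - If every operand of $g$ defines $a^*$ for a symbol $a$, and $\varepsilon\notin\pi_\Gamma(S)$, use the disjunctive factor $\Gamma^+$. Otherwise use $g$.
3. For each run $x_1,\dots,x_r$:
   - For each interval $x_i,\dots,x_j$, take those of $(x_i^*\cdots x_j^*)^?$ and $(x_i^+|\cdots|x_j^+)^?$ that accept the projection of $S$. Lower their operators as far as acceptance permits, the outer one last. Call the results *candidates*.
   - The *weight* of an expression is the number of accepted strings in which each symbol occurs at most twice. Choose a concatenation of candidates that covers the run and has minimum weight.
4. Return the concatenation of the expressions of the segments.

**Time and Memory Complexity.** Each set of at most three symbols needs a constant number of bits, for its edges and for its last symbol seen in the current string. The other features need $O(n^2)$ bits. Weights are multiplicative under concatenation and have $O(n)$ bits, so step 3 is a dynamic program over prefixes. The algorithm thus makes one pass, uses $O(n^3)$ bits, and runs in polynomial time.

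**Theorem 1.** *Tri2Ichare is a polynomial-time, one-pass learner for ICHAREs with $O(n^3)$ bits of memory.*

*Proof.* The output $\alpha$ accepts $S$ by construction. Let $\beta$ be an ICHARE with $S\subseteq L(\beta)\subseteq L(\alpha)$. The two expressions have the same symbols, and each component lies within one factor of $\beta$.

**1. The expression $\beta$ splits along the segments.** Let a factor $f$ of $\beta$ contain a component $\Gamma$ with $|\Gamma|\ge2$. Because $\Gamma$ contains a cycle through distinct symbols, $f$ is an iterated disjunction, an iterated block, or an interleaving of several blocks. If $f$ had further symbols, then in each case some symbol in $\Gamma$ and some symbol outside $\Gamma$ would occur in both orders in $L(\beta)$. This is impossible in $L(\alpha)$, so $sym(f)=\Gamma$.

Symbols of different factors of $\beta$ occur together in some accepted string. The factors therefore follow the chosen order of the components. It remains to compare $\alpha$ and $\beta$ on each segment.

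**2. A component $\Gamma$ whose factor $f$ in $\beta$ is an interleaving.** Write $f$ with rigid blocks $C_j$. We have $L(f)\subseteq L(g)$.

Concatenate the permutations accepted by the $C_j$, first in one order of the blocks and then in the reverse order. If some $\Delta_i$ met two blocks, these two strings would project to different permutations of $\Delta_i$, although $R_{\Delta_i}$ is rigid. So each $sym(C_j)$ is a union of parts.

Suppose that it contains two parts. Choose them so that one includes a mandatory symbol of $C_j$, if there is any. Deleting the other symbols from $C_j$ shows that their union is feasible, which contradicts step 2. We may therefore assume $sym(C_i)=\Delta_i$.

Lemma 2 now gives $L(R_{\Delta_i})\subseteq L(C_i)$. The $i$-th inner $?$ survives only if a nonempty string of $\pi_\Gamma(S)$ avoids $\Delta_i$, and then $C_i$ is nullable. The outer $?$ survives only if $\varepsilon\in\pi_\Gamma(S)$. Hence $L(g)\subseteq L(f)$.

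**3. A component $\Gamma$ whose factor $f$ is disjunctive.** Then $f$ is iterated, so $\Gamma^+\subseteq L(f)\subseteq L(g)$. By rigidity all parts are singletons, and every operand of $g$ defines some $a^*$. The algorithm then uses $\Gamma^*$ if $\varepsilon\in\pi_\Gamma(S)$, and $\Gamma^+$ otherwise. Either way its language lies in $L(f)$.

**4. A run.** Here the language of $\beta$ lies in $x_1^*\cdots x_r^*$. Each factor is therefore equivalent to a non-iterated block in this order, or to a non-iterated disjunction. It contains the candidate of the same shape, whose inner operators are forced by the nonempty projections and whose outer operator is forced by the empty one. So the part of $\beta$ weighs at least as much as the part of $\alpha$.

In both parts, acceptance of $x_1^{e_1}\cdots x_r^{e_r}$ depends only on the numbers $\min(e_i,2)$. A strict inclusion would thus make the weight strictly smaller. The two parts are equivalent. ∎

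## 4 Lower Bounds

The one-pass bounds combine a strong form of Angluin's tell-tale sets [1] with the standard argument for the index problem (see [13]).

**Lemma 3.** *Suppose that there are expressions $E_j\in\mathcal D$, strings $w_j$ and finite sets $T_j\subseteq L(E_j)$, for $1\le j\le N$, such that*

1. *$w_i\in L(E_j)$ iff $i\ne j$;*
2. *every expression of $\mathcal D$ that accepts $T_j$ accepts all of $L(E_j)$.*

*Then a one-pass learner for $\mathcal D$ needs at least $N$ bits if deterministic, and at least $N/13$ bits if randomized.*

*Proof.* For $X\subseteq\{1,\dots,N\}$, present the strings $w_i$ with $i\in X$, followed by $T_j$. If $j\in X$, a correct output accepts $w_j$. If $j\notin X$, the sample lies in $L(E_j)$. By condition 2, a descriptive output then defines exactly $L(E_j)$ and rejects $w_j$.

So for a deterministic learner, the memory state just before $T_j$ determines $X$. For a randomized learner, choose $X$ uniformly. Each of its $N$ bits can be recovered from the state with error at most $1/3$. By Fano's inequality and subadditivity of entropy, the state has at least $(1-H(1/3))N>N/13$ bits, where $H$ is the binary entropy function. ∎

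### 4.1 Cubic Memory for ICHAREs

**Theorem 2.** *For $n\ge3$, a one-pass learner for ICHAREs needs at least $\lfloor n/3\rfloor^3$ bits if deterministic, and at least $\lfloor n/3\rfloor^3/13$ bits if randomized.*

*Proof.* Take disjoint sets $A,M,B$ of $\lfloor n/3\rfloor$ symbols each. For $j=(a,m,b)\in A\times M\times B$, let $E_j$ be the interleaving of $(m\,b^*a^*)^*$ with $z^*$ for all other symbols $z$. Let the string $\mu$ list $M$, let $\mu_m$ list $M\setminus\{m\}$, and put
$$w_j=\mu\,a\,\mu_m\,b.$$

Its projection on $\{a,m,b\}$ is $mab$, so $E_j$ rejects it. For any other triple $(a',m',b')$, the projection starts with $m'$ and has no substring $a'b'$. This gives condition 1.

Let $T_j$ consist of the strings of $L(E_j)$ of length at most 4. Consider a feature of some $w\in L(E_j)$. Keep the at most two occurrences that witness it. For each kept occurrence of $a$ or $b$, also keep the last preceding $m$. The resulting subsequence lies in $T_j$ and has the same feature. Thus $\Phi(T_j)=\Phi(L(E_j))$, and Lemma 1 gives condition 2. ∎

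### 4.2 Factorial Memory for Iterated Interleaving

A single string can force an ISORE to be closed under concatenation.

**Lemma 4.** *If an ISORE $\gamma$ accepts $uu$, where $u$ contains every symbol of $\gamma$, then $L(\gamma)L(\gamma)\subseteq L(\gamma)$.*

*Proof.* We use induction, the case $\gamma=\varepsilon$ being trivial. A single symbol cannot accept $uu$. Neither can a union, since $uu$ uses both operands. Neither can a concatenation, since a symbol of the right operand precedes one of the left operand.

The claim is clear for $\delta^+$ and $\delta^*$. For $\delta^?$, apply induction to $\delta$. For $\delta_1\&\delta_2$, the projections of $uu$ satisfy the hypothesis for $\delta_1$ and $\delta_2$. Both languages are then closed under concatenation, and so is their interleaving. ∎

**Theorem 3.** *Let $n\ge3$ and $ICHARE^+\subseteq\mathcal D\subseteq ISORE$. A one-pass learner for $\mathcal D$ needs at least $(n-1)!$ bits if deterministic, and at least $(n-1)!/13$ bits if randomized. Both $ICHARE^+$ and $ISORE$ have deterministic one-pass learners with $n!\,2^{O(n)}$ bits.*

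*Proof.* Fix a symbol $\#$ and put $k=n-1$. For each ordering $\sigma=(\sigma_1,\dots,\sigma_k)$ of the other symbols, define
$$K_\sigma=\#\,\&\,(\sigma_1^?\cdots\sigma_k^?),\qquad E_\sigma=(K_\sigma)^+,\qquad w_\sigma=\sigma_k\,\#\,\sigma_{k-1}\,\#\cdots\#\,\sigma_1 .$$

**Condition 1.** Suppose that $E_\tau$ accepts $w_\sigma$. There are $k-1$ iterations, one for each $\#$, and they share $k$ other symbols. So some iteration is $\sigma_{i+1}\#\sigma_i$. Then $\sigma_{i+1}$ precedes $\sigma_i$ in $\tau$, and $\tau\ne\sigma$.

Conversely, if $\tau\ne\sigma$, some $\sigma_{i+1}$ precedes $\sigma_i$ in $\tau$. Then $E_\tau$ accepts $w_\sigma$ through the factorization
$$(\sigma_k\#)\cdots(\sigma_{i+2}\#)\,(\sigma_{i+1}\#\sigma_i)\,(\#\sigma_{i-1})\cdots(\#\sigma_1).$$

**Condition 2.** Let $T_\sigma=L(K_\sigma)\cup\{uu\}$ with $u=\#\sigma_1\cdots\sigma_k$. This is a finite subset of $L(E_\sigma)$. By Lemma 4, every ISORE that accepts it accepts $L(K_\sigma)^+$. Lemma 3 applies with $N=k!$.

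**Upper bound.** After consecutive unary operators are merged, there are at most $n!\,2^{O(n)}$ expressions in either class. Each has a nondeterministic automaton with $2^{O(n)}$ states, by the usual constructions and a product for $\&$. Simulate all these automata, and keep one bit for each that records whether it has accepted every string so far. At the end, select an inclusion-minimal survivor. Inclusion is decidable in space polynomial in the size of the automata. ∎

These samples have at most $(n-1)!+n2^{n-1}+1$ strings, each of length at most $2n$. A deterministic learner therefore needs almost one bit for every string of the largest sample.

### 4.3 Several Passes

**Theorem 4.** *For all sufficiently large $n$ and all $p\ge1$ with $p+1\le\log n/(5\log\log n)$, a randomized $p$-pass learner for ISOREs needs at least $n^{n/(5(p+1)^3)}$ bits, even on strings of length at most $2n$. In particular, for every fixed $p$ the optimal memory is $2^{\Theta(n\log n)}$.*

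The preceding reduction fails for two passes, because $T_\sigma$ reveals $\sigma$. We instead construct samples for which every descriptive ISORE encodes a maximal independent set of a prescribed hypergraph.

Write $\Sigma=V\cup\{x,\#\}$, with $x,\#\notin V$. For $F\subseteq V\times V$, a string is *$F$-free* if it has no subsequence $yz$ with $(y,z)\in F$. Let $K_F$ be the set of $F$-free strings over $\Sigma$ with exactly one $\#$, and put
$$L_F=(V\cup K_F)^*.$$

For a nonempty set $e=\{(y_1,z_1),\dots,(y_r,z_r)\}\subseteq V\times V$, listed in some fixed order, put
$$w_e=x\,y_1\#z_1\,x\,y_2\#z_2\,x\cdots x\,y_r\#z_r\,x .$$

If $e\not\subseteq F$, then $w_e\in L_F$. To see this, choose $(y_j,z_j)\notin F$. Cut $w_e$ into the strings $xy_i\#$ and $z_i$ for $i<j$, the string $xy_j\#z_jx$, and the strings $y_i$ and $\#z_ix$ for $i>j$. Moreover, $xy\#zx\in L_F$ iff $(y,z)\notin F$, so $L_F$ determines $F$.

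Let $u$ be $x\#$ followed by a list of $V$. Every $L_F$ contains the set
$$S_0=\{\varepsilon,\#,uu\}\cup V\cup\{\,xy\#,\ \#yx : y\in V\cup\{x,\varepsilon\}\,\}.$$

The next two lemmas analyze an arbitrary ISORE that accepts $S_0$.

**Lemma 5.** *Let $H$ be an ISORE that accepts each of its symbols as a string. A nonempty string over $sym(H)$ belongs to $L(H)$ iff all its subsequences of length two do.*

*Proof.* The hypothesis passes to subexpressions, so we use induction. Symbols and the operator $?$ are immediate. Under $+$ or $*$, all nonempty strings are accepted. For a union, a string that uses both operands fails both conditions, and other strings are covered by induction.

For a concatenation or interleaving, the hypothesis makes both operands nullable. By induction, the pairs within one operand decide whether it accepts its projection. An interleaving requires nothing more and accepts all mixed pairs. A concatenation also requires that no right symbol precede a left symbol, which is exactly the condition on mixed pairs. ∎

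**Lemma 6.** *For every ISORE $\gamma$ that accepts $S_0$, there is $F\subseteq V\times V$ such that $L_F\subseteq L(\gamma)$ and $\gamma$ rejects $w_e$ for every nonempty $e\subseteq F$.*

*Proof.* By Lemma 4, $L(\gamma)$ is closed under concatenation. If $x\in L(\gamma)$, then $L(\gamma)=\Sigma^*$ and we take $F=\emptyset$. Assume that $x\notin L(\gamma)$.

A derivation of a string assigns to each node $\nu$ of the syntax tree a sequence of *instances*, one for each use of the node. An instance is a set of positions that spells a string of $L(\nu)$. By induction from the root, the instances of $\nu$ partition the positions carrying symbols of $\nu$, and each lies entirely before the next. Consequently:

(∗) A position that carries a symbol of $\nu$ and lies between two positions of one instance of $\nu$ belongs to that instance.

**1. The shape of $\gamma$.** Since $x$ is rejected, it has an ancestor $\nu_0$ labelled by concatenation or $\&$ whose other operand $G$ is not nullable. Call the operand containing $x$ $H_0$. Every instance of $\nu_0$ contains a symbol of $G$. As $x\#$ and $\#x$ are accepted, $\#\in sym(G)$ and $\nu_0$ is labelled $\&$.

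Let $\nu_1,\dots,\nu_l$ be the binary proper ancestors of $\nu_0$. Let $H_i$ be the operand of $\nu_i$ that does not contain $\nu_0$. For $i\ge1$ take $y\in sym(H_i)$. In $xy\#$, the outer positions lie in one instance of $\nu_0$, hence in one instance of $\nu_i$. By (∗) the middle position belongs to it too. So $\nu_i$ is labelled $\&$. Unary operators only enlarge languages, which gives
$$L(G\,\&\,H_0\,\&\cdots\&\,H_l)\subseteq L(\gamma).\tag{1}$$

Since $\#$ is accepted, every $H_i$ is nullable. The strings in $V\cup\{\#,x\#\}$ show that $G$ and all $H_i$ accept each of their own symbols. The strings $xy\#$ and $\#yx$ show that $H_0$ accepts $xy$ and $yx$ for all $y\in sym(H_0)$, including $y=x$. Define
$$F=\{(y,z)\in V\times V:\ y,z\in sym(H_i)\text{ and }yz\notin L(H_i)\text{ for some }i\}.$$

**2. The inclusion.** A string of $K_F$ contains a symbol of $G$. Cut it into substrings with exactly one occurrence of a symbol of $G$ each. By Lemma 5 and nullability, each $H_i$ accepts its projection of each substring. By (1), $\gamma$ accepts the substrings. Closure under concatenation now gives $L_F\subseteq L(\gamma)$.

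**3. The rejection.** Let $e\subseteq F$, and suppose that $w_e$ is accepted. Its only symbol from $G$ is $\#$. By (∗), each occurrence of $x$ shares its instance of $\nu_0$ with the nearest $\#$ on its left or the nearest on its right.

The last $x$ must use the left one, and the first cannot. Take the earliest $x$ that uses the left one. The preceding $x$ uses the same $\#$. So both ends of some substring $xy_j\#z_jx$ lie in one instance of $\nu_0$.

Let $y_j,z_j\in sym(H_i)$. By (∗), these two positions lie in one instance of $\nu_i$, and hence in one instance of $H_i$. Lemma 5 gives $y_jz_j\in L(H_i)$, contrary to $(y_j,z_j)\in F$. ∎

Now partition $V$ into $A$ and $B$. An *assignment* is a set $F\subseteq A\times B$ in which each $b\in B$ occurs at most once. For an assignment, $L_F$ is defined by the ISORE
$$\big((\#\&x^*)^?\ \&\ H_F\big)^*.$$
Here $H_F$ interleaves the expressions $(b_1|\cdots|b_r)^*a^*$ for $a\in A$, where $b_1,\dots,b_r$ are the symbols paired with $a$, and the expressions $b^*$ for the unpaired $b\in B$. If $r=0$, the expression for $a$ is just $a^*$.

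Let $\mathcal E_0$ consist of the singletons $\{(y,z)\}$ with $(y,z)\in V^2\setminus(A\times B)$ and the sets $\{(a,b),(a',b)\}\subseteq A\times B$ with $a\ne a'$. Given a family $\mathcal E$ of nonempty subsets of $A\times B$, put
$$S(\mathcal E)=S_0\cup\{w_e: e\in\mathcal E_0\cup\mathcal E\}.$$
An assignment is *independent* if it includes no member of $\mathcal E$.

**Lemma 7.** *Every descriptive ISORE for $S(\mathcal E)$ defines $L_F$ for a maximal independent assignment $F$.*

*Proof.* Let $\gamma$ be descriptive, and let $F_0$ be given by Lemma 6. It includes no member of $\mathcal E_0\cup\mathcal E$, so it is an independent assignment. Extend it to a maximal one, $F$. Then
$$S(\mathcal E)\subseteq L_F\subseteq L_{F_0}\subseteq L(\gamma).$$
Since $L_F$ is an ISORE language, it equals $L(\gamma)$. ∎

We reduce from *tree pointer jumping*. A complete $t$-ary tree has its leaves at depth $h$. For each $\ell<h$, player $P_\ell$ holds a pointer from every node at depth $\ell$ to one of its children. Player $P_h$ holds a bit for every leaf. In each round, $P_h,\dots,P_0$ broadcast one message each, in this order. They must find the bit at the leaf reached by following the pointers from the root.

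**Fact** (Chakrabarti, Cormode and McGregor [3]; see [4, Theorem 3.2]). *A public-coin protocol for this problem with at most $h$ rounds, at most $c$ bits per round and error at most $1/3$ has $c=\Omega(t/(h+1)^2)$.*

Following Chakrabarti and Wirth [4], we represent nodes by nested sets and a pointer by the difference of two sets. The use of increasing capacities goes back to Karp, Upfal and Wigderson [11].

*Proof of Theorem 4.* Put
$$h=p+1,\qquad q=\lfloor(n/2)^{1/h}\rfloor,\qquad k=n-2-q^h,\qquad d=\lfloor k/h^2\rfloor .$$
Identify $A$ with $\{1,\dots,q\}^h$, so that $|B|=k\ge n/2-2$.

**1. The tree.** Choose greedily a maximal set $\mathcal C$ of functions $B\to\{1,\dots,q\}$, any two of which agree on at most $d$ arguments. Each choice excludes at most $\binom{k}{d+1}q^{k-d-1}$ functions. Hence
$$t:=|\mathcal C|\ \ge\ \frac{q^{d+1}}{\binom{k}{d+1}}\ \ge\ \Big(\frac{q}{3h^2}\Big)^{d+1}.$$
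The bound on $h$ gives $n^{1/h}\ge(\log n)^5$. For large $n$ we thus have $q\ge n^{1/h}/2$ and $q/(3h^2)\ge n^{1/(2h)}$. Therefore
$$t\ \ge\ n^{k/(2h^3)}\ \ge\ n^{(n-4)/(4h^3)}.\tag{2}$$

The nodes at depth $\ell$ are the sequences $v=(f_1,\dots,f_\ell)\in\mathcal C^\ell$. Define
$$U_v=\{(a,b)\in A\times B:\ a_i=f_i(b)\text{ for all }i\le\ell\}.$$
Whenever a node $v$ at depth $\ell$ points to $v'$, put into $\mathcal E$ all subsets of $U_v\setminus U_{v'}$ of size $\ell d+1$. Player $P_\ell$ can produce the corresponding strings $w_e$ alone. Since $(h-1)d\le k/4$, all strings of $S(\mathcal E)$ have length at most $2n$.

**2. Only the pointer path matters.** Let $v_0,\dots,v_h$ be the path from the root, and let $D_j=U_{v_j}\setminus U_{v_{j+1}}$. Every independent assignment $F$ satisfies
$$|F\cap D_j|\le jd\qquad(0\le j<h).\tag{3}$$

Conversely, let an assignment $F$ satisfy (3). Take a node $v$ off the path at depth $\ell$, and let $v_j$ be its last ancestor on the path. A pair $(a,b)\in F\cap U_v$ lies in $D_j$ or in $U_{v_{j+1}}$. In the second case, the distinct $(j+1)$-st entries of $v$ and $v_{j+1}$ agree at $b$. There are at most $d$ such $b$, each in at most one pair of $F$. So
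$$|F\cap U_v|\le jd+d\le\ell d.\tag{4}$$
Thus $F$ includes no set contributed by a node off the path. An assignment is therefore independent iff it satisfies (3).

**3. Every descriptive expression reveals the leaf.** Let $F$ be a maximal independent assignment. For each $b\in B$, the set $U_{v_h}$ contains a pair $(a,b)$, and this pair lies in no $D_j$. If $b$ were unpaired in $F$, we could add it. Hence $|F|=k$, and by (3)
$$|F\cap U_{v_h}|\ \ge\ k-\frac{h(h-1)}2\,d\ >\ hd .$$
The last inequality holds because $h(h+1)/2<h^2$ for $h\ge2$. By (4), every other leaf $v$ has $|F\cap U_v|\le hd$. So $F$ determines $v_h$. By Lemma 7, so does every descriptive ISORE for $S(\mathcal E)$.

**4. The protocol.** Suppose that a $p$-pass learner uses $s$ bits. List first the strings that do not depend on the pointers, then those of $P_{h-1},\dots,P_0$. The players simulate one pass per round by broadcasting the memory state. At the end of round $p$, player $P_0$ computes $v_h$ from the output and announces it. In round $p+1=h$, player $P_h$ supplies its bit.

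The error is at most $1/3$, and each round uses $O(hs+h\log t)$ bits. By the Fact, $s=\Omega(t/h^3)-O(\log t)$. By (2), this is at least $n^{n/(5h^3)}$ for large $n$. The matching upper bound for fixed $p$ comes from Theorem 3. ∎

## 5 Conclusion and Future Work

Descriptive ICHAREs can be inferred in one pass from a summary of cubic size, and no asymptotically smaller summary suffices. Allowing an interleaving factor to be iterated makes the required memory factorial. For ISOREs it remains $2^{\Theta(n\log n)}$ with any constant number of passes. These are worst-case statements about very large samples. They limit the guarantees that a learner with a small summary can offer, and say nothing against its behaviour on typical documents.

We leave open the factor $2^{O(n)}$ in Theorem 3, the exact dependence on $p$ in Theorem 4, and whether Theorem 4 already holds for $ICHARE^+$.

## References

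1. Angluin, D.: Inductive inference of formal languages from positive data. Inf. Control **45**(2), 117–135 (1980)
2. Bex, G.J., Neven, F., Schwentick, T., Vansummeren, S.: Inference of concise regular expressions and DTDs. ACM Trans. Database Syst. **35**(2) (2010)
3. Chakrabarti, A., Cormode, G., McGregor, A.: Robust lower bounds for communication and stream computation. In: STOC (2008)
4. Chakrabarti, A., Wirth, A.: Incidence geometries and the pass complexity of semi-streaming set cover. In: SODA (2016). arXiv:1507.04645
5. Ciucanu, R., Staworko, S.: Learning schemas for unordered XML. arXiv:1307.6348 (2013)
6. Flammarion, N., Pabbaraju, C., Papazov, H., Stouras, M., Svensson, O.: Space-efficient language generation in the limit. arXiv:2606.25777 (2026)
7. Freydenberger, D.D., Kötzing, T.: Fast learning of restricted regular expressions and DTDs. Theory Comput. Syst. **57**(4), 1114–1158 (2015)
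8. Freydenberger, D.D., Reidenbach, D.: Inferring descriptive generalisations of formal languages. J. Comput. Syst. Sci. **79**(5), 622–639 (2013)
9. Ghelli, G., Colazzo, D., Sartiani, C.: Efficient inclusion for a class of XML types with interleaving and counting. Inf. Syst. **34**(7), 643–656 (2009)
10. Gold, E.M.: Language identification in the limit. Inf. Control **10**(5), 447–474 (1967)
11. Karp, R.M., Upfal, E., Wigderson, A.: The complexity of parallel search. J. Comput. Syst. Sci. **36**(2), 225–253 (1988)
12. Kleinberg, J., Mehrotra, A., Saberi, A., Velegkas, G.: On language generation in the limit with bounded memory. arXiv:2605.30324 (2026)
13. Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Comput. Complex. **8**(1), 21–49 (1999)
14. Li, Y., Chen, H., Zhang, X., Zhang, L.: An effective algorithm for learning single occurrence regular expressions with interleaving. In: IDEAS (2019). arXiv:1906.02074
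15. Peng, F., Chen, H.: Discovering restricted regular expressions with interleaving. In: APWeb 2015. LNCS, vol. 9313, pp. 104–115 (2015)
16. Wang, X., Zhang, X.: Discovering an algorithm actually learning restricted single occurrence regular expression with interleaving. arXiv:2103.10546 (2021)
17. Zhang, X., Li, Y., Cui, F., Dong, C., Chen, H.: Inference of a concise regular expression considering interleaving from XML documents. In: PAKDD 2018. LNAI, vol. 10938, pp. 389–401 (2018)
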